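# FedZMG Without the Initialization Condition: A Hidden Layer Recovers the Discarded Gradient Mean

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Federated Zero Mean Gradients (FedZMG) subtracts the mean from every local gradient, so the sum of the incoming weights of a unit never changes. Its convergence proof assumes that this sum is already optimal at initialization. This paper asks whether that condition is needed once the model has a hidden layer, and shows in three settings that it is not. First, centering the hidden layers of a ReLU network of any depth creates no stationary point and no local minimum. Second, let a smooth, strongly convex federated objective on $\mathbb R^d$ be trained as a two-layer linear network with both layers centered. From almost every initialization, FedZMG reaches the unconstrained optimum at rate $\mathcal O(1/T)$ with high probability if and only if there are at least two hidden units. Third, a two-layer leaky ReLU network with a centered hidden layer and one suitably initialized unit fits any linearly separable federation after finitely many updates, with any number of local steps. All three results rely on the nonzero weight means present at initialization, which decoupled weight decay erases.

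**INDEX TERMS** Federated Learning, Zero Mean Gradients, Gradient Centralization, rescaling symmetry, global convergence

## I. INTRODUCTION

Federated Learning (FL) trains one model by averaging updates that clients compute on their own data [2]. When the data differ between clients, these updates disagree. Zantalis, Zervas and Koulouras [1] proposed FedZMG to reduce the disagreement at no communication cost. Each client applies the Zero Mean Gradient (ZMG) operator, which removes the mean of the gradient before every step.

The operator also freezes the mean of the weights. The analysis in [1] therefore requires

$$\mathbf 1^T(\mathbf w_0-\mathbf w^*)=0. \tag{1}$$

For a strongly convex objective trained directly in $\mathbf w$, condition (1) is necessary, and a random initialization satisfies it with probability zero. Nevertheless, the experiments in [1] train networks successfully without arranging it. This raises the question studied here: *can unmodified FedZMG solve the unconstrained problem when the model has a hidden layer?*

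A count suggests that it can. Centering imposes one constraint per hidden unit, and a ReLU unit has one redundant degree of freedom, its scale. The count is not a proof, because compensating for a frozen mean can drive other weights to infinity. Section V gives an example in which this happens.

The contributions are the following. The discarded means are shown to be recoverable from the retained gradient in ReLU networks of any depth. Global convergence without (1) is proved for linear networks, with polynomial constants and, for two layers and a scalar output, a sharp width threshold. Finally, a finite mistake bound is proved for leaky ReLU networks under arbitrary client participation.

Section II reviews earlier work, and Section III describes the algorithm. Section IV contains the analysis. Sections V and VI discuss its scope and conclude.

## II. BACKGROUND AND RELATED WORK

Gradient Centralization was introduced by Yong et al. [3], who interpret it as regularization by restriction to a hyperplane. Later analyses keep this interpretation. GC-Fed [4] assumes that the optimum has zero mean. FedZMG [1] adapts the FedAvg analysis of [7] under (1). Kim et al. [5] use the constraint because it survives aggregation, and the guarantee for SING with centering [6] controls only the centered gradient. None of these results gives convergence to an unconstrained optimum from a generic initialization.

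The identity relating the incoming and outgoing gradients of a ReLU unit is well known [8], [9]. Recent work fixes the scale of each unit by a penalty [10], or studies how rescaling orbits meet the invariant sets of ordinary gradient flow [11]. Section IV-A shows that centering also acts as a choice of scale.

For linear networks, gradient flow conserves the imbalance between adjacent layers [8], [12], and a sufficient imbalance gives linear convergence [13], [14]. Centering breaks this law and removes the gradient direction that matters for (1). Section IV-B uses the part of the law that survives, two new estimates, and the trajectory length argument of Łojasiewicz [15].

The perceptron bound [16] has been extended to model averaging [17] and to leaky ReLU networks [18]. These proofs track the correlation of the weights with a separator, which centered updates need not increase. Section IV-C instead adapts the cone $|a|\ge\|\mathbf w\|$, known to be invariant under ordinary gradient flow [19]. Its apex is moved to a multiple of the separator, which turns a conserved quantity into an increasing one.

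## III. FEDZMG ON LAYERED MODELS

### A. PROBLEM FORMULATION

Client $k$ holds a finite dataset $\mathcal D_k$ and has weight $p_k>0$, with $\sum_kp_k=1$. The objective is

$$F=\sum_{k=1}^Kp_kF_k,\qquad F_k=\frac1{|\mathcal D_k|}\sum_{\xi\in\mathcal D_k}\ell(\,\cdot\,;\xi).$$

The parameter $\theta$ contains matrices $W_l\in\mathbb R^{d_l\times d_{l-1}}$ for $l=1,\dots,H$, with one row per unit. In any dimension, $\mathbf e=\mathbf 1/\|\mathbf 1\|$ and $\Phi=I-\mathbf e\mathbf e^T$. All norms are Euclidean or Frobenius.

### B. ALGORITHM DESCRIPTION

In round $r$, each selected client starts from $\theta^{(r)}$ and takes $E$ steps on single samples. A *centered* layer with sample gradient $G_l$ is updated by

$$W_l\leftarrow W_l-\eta_rG_l\Phi .$$

Other parameters take ordinary gradient steps. The server averages the resulting models with convex weights $p_{k,r}$. As in the analysis of [1], momentum and weight decay are omitted.

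Since $\Phi\mathbf e=0$, the vector

$$\mathbf c_l=W_l\mathbf e$$

is constant in every centered layer, on all clients and in all rounds. The affine set with these values of $\mathbf c_l$ is denoted by $\mathcal S$.

Sampling is called *unbiased* if, given the past, $p_{k,r}$ has mean $p_k$ and the samples are uniform on $\mathcal D_k$, independently of these weights. Full participation is a special case.

## IV. THEORETICAL ANALYSIS

### A. GEOMETRIC PROPERTIES OF THE ZMG OPERATOR IN RELU NETWORKS

Let $\phi(z)=\max(z,\alpha z)$ with $0\le\alpha\le1$, and fix $\phi'(0)\in[\alpha,1]$. Consider the network with hidden layers $\mathbf h_l=\phi(W_l\mathbf h_{l-1}+\mathbf b_l)$ and output $W_H\mathbf h_{H-1}+\mathbf b_H$. The loss is continuously differentiable in the output. The layers $l<H$ are centered.

Let $\partial_\xi(\theta)$ be the convex hull of all limits of backpropagated gradients of sample $\xi$ at points tending to $\theta$. Let $\partial F_k$ and $\partial F$ be the corresponding weighted sums of sets. They reduce to ordinary gradients when no pre-activation vanishes.

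**Proposition 1 (No New Stationary Points).** *Suppose that $\mathbf c_1,\dots,\mathbf c_{H-1}$ have no zero entry.*

*(a) For $\theta\in\mathcal S$, centering is injective on the linear span of the sets $\partial_\xi(\theta)$.*

*(b) Every local minimizer of $F$ on $\mathcal S$ is an unconstrained local minimizer.*

*(c) Let sampling be unbiased, with $\sum\eta_r=\infty$ and $\sum\eta_r^2<\infty$. Almost surely, if FedZMG converges, its limit satisfies $0\in\partial F$.*

*Proof.* (a) Let $\mathbf g_l$ be the gradient with respect to $\mathbf b_l$. Because $z\phi'(z)=\phi(z)$, backpropagation gives

$$\operatorname{diag}(G_lW_l^T)+\mathbf b_l\odot\mathbf g_l=\operatorname{diag}(W_{l+1}^TG_{l+1}).$$

This identity is preserved by limits and linear combinations. Substituting $G_l=G_l\Phi+(G_l\mathbf e)\mathbf e^T$ yields

$$\mathbf c_l\odot(G_l\mathbf e)=\operatorname{diag}(W_{l+1}^TG_{l+1})-\operatorname{diag}(G_l\Phi W_l^T)-\mathbf b_l\odot\mathbf g_l. \tag{2}$$

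If the centered gradient vanishes, then $G_H=0$, and (2) gives $G_{H-1}=0,\dots,G_1=0$ in turn.

(b) Take $\theta'$ near $\theta\in\mathcal S$. For $l=1,\dots,H-1$ in turn, multiply the incoming weights and bias of unit $j$ by $c_{l,j}/(W'_l\mathbf e)_j$, and divide its outgoing weights by the same factor. The factors tend to one as $\theta'\to\theta$. The result lies in $\mathcal S$, is near $\theta$, and computes the same function as $\theta'$.

(c) Let $\pi_{\xi,r}$ be the share of sample $\xi\in\mathcal D_k$ in the update of round $r$. Its conditional mean is $\pi_\xi=p_k/|\mathcal D_k|$, so $\sum_r\eta_r(\pi_{\xi,r}-\pi_\xi)$ converges almost surely. If $\theta^{(r)}\to\theta$, the local iterates also tend to $\theta$.

Sum the updates over $r<T$ and divide by $E\sum_{r<T}\eta_r$. This shows that the centered version of $\sum_\xi(\pi_\xi+o(1))\,\bar{\mathbf g}_{\xi,T}$ tends to zero, where each $\bar{\mathbf g}_{\xi,T}$ is a weighted average of gradients and accumulates only in $\partial_\xi(\theta)$. Some element of $\partial F(\theta)$ therefore vanishes after centering. By (a), it is zero. ∎

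In particular, two client gradients at the same point of $\mathcal S$ cannot differ by a nonzero mean shift alone.

If the output layer is also centered, (2) still determines the whole gradient from the centered gradient and $G_H\mathbf e$. For $\alpha=0$, parts (a) and (c) then remain true at any point where one unit of the last hidden layer has negative pre-activation on all samples. Indeed, $G_H$ has a zero column there, so $G_H\Phi=0$ forces $G_H=0$.

### B. CONVERGENCE ANALYSIS FOR LINEAR NETWORKS

#### 1) NOTATION AND ALGORITHM

The losses now depend on $W=W_H\cdots W_1\in\mathbb R^{m\times d}$, where $H\ge2$, and **every layer is centered**. The objectives of [1] correspond to $m=1$.

With $G=\nabla F(W)$, the layer gradients and their centered versions are

$$G_l=(W_H\cdots W_{l+1})^TG\,(W_{l-1}\cdots W_1)^T,\qquad Q_l=G_l\Phi .$$

Write $Q=(Q_1,\dots,Q_H)$ and $N=\|Q\|$. For $l\ge2$, the imbalance is the quadratic form

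$$J_l(\mathbf x)=\|W_l\mathbf x\|^2-\|W_{l-1}^T\mathbf x\|^2 .$$

#### 2) ASSUMPTIONS

- **Assumption 1.** Every sample loss has an $L$-Lipschitz gradient in $W$.
- **Assumption 2.** $F$ is $\mu$-strongly convex in $W$, with minimizer $W^*$ and minimum $F^*$.
- **Assumption 3.** At initialization, $\chi=\|\Phi\mathbf c_1\|>0$. For each $l\ge2$ there is $\sigma_l>0$ such that either
  - (i) $d_l=1$ and $|\mathbf c_l|\ge\sigma_l$, or
  - (ii) $J_l(\mathbf x)\ge2\sigma_l^2\|\mathbf x\|^2$ on a $d_l$-dimensional subspace $\mathcal X_l$ orthogonal to $\mathbf e$ and $\mathbf c_{l-1}$.

Unlike (1), Assumption 3 does not involve the data. The condition $\chi>0$ says that the first-layer units do not all have the same mean.

Put $s=\sigma_2\cdots\sigma_H$ and $R=(\|W_1\|^2+\sigma_2^2)^{1/2}$. A point of $\mathcal S$ is called *regular* if $W_lW_l^T\succeq\sigma_l^2I$ for all $l\ge2$. For a layer of type (i), this inequality holds throughout $\mathcal S$. For a layer of type (ii), it holds whenever $J_l(\mathbf x)\ge\sigma_l^2\|\mathbf x\|^2$ on $\mathcal X_l$.

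#### 3) KEY LEMMAS AND PROOFS

**Lemma 1 (Generic Initialization).** *Assumption 3 holds for Lebesgue-almost every initialization in each of these cases:*

*(a) $H=2$, $m=1$ and $d_1\ge2$;*

*(b) $H=2$ and $d_1\ge d+m+1$;*

*(c) $H=3$, $m=1$ and $d_1\ge d+d_2+1$.*

*At any depth, if $d_{l-1}\ge d_l+2$ for all $l\ge2$, almost every initialization satisfies it after its layers are multiplied by sufficiently fast increasing constants.*

*Proof.* When $d_1\ge2$, one has $\chi>0$ almost everywhere. A layer with one unit satisfies (i) almost everywhere.

If $d_1\ge d+d_2+1$, the space $\{\mathbf x\perp\mathbf e:W_1^T\mathbf x=0\}$ contains a subspace of dimension $d_2$. This subspace is orthogonal to $\mathbf c_1=W_1\mathbf e$, and almost every $W_2$ is injective on it. Hence (ii) holds for $l=2$.

In the last case, choose any $d_l$-dimensional $\mathcal X_l\perp\mathbf e,\mathbf c_{l-1}$. Almost every $W_l$ is injective on it. Scaling $W_2,\dots,W_H$ in turn makes each $J_l$ positive definite on $\mathcal X_l$. ∎

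**Lemma 2 (Recovering the Gradient).** *At every regular point,*

$$s\|G\Phi\|\le N,\qquad \chi s\|G\|\le RN. \tag{3}$$

*Proof.* Regularity gives

$$\|Q_1\|\ge s\|G\Phi\|,\qquad \|Q_2\|\ge(s/\sigma_2)\|GW_1^T\Phi\|.$$

The first claim follows. The unit vector $\mathbf z=\Phi\mathbf c_1/\chi$ satisfies $\Phi\mathbf z=\mathbf z$ and $\mathbf e^TW_1^T\mathbf z=\chi$. Thus $W_1^T\mathbf z=\chi\mathbf e+\mathbf u$, with $\Phi\mathbf u=\mathbf u$ and $\chi^2+\|\mathbf u\|^2\le\|W_1\|^2$. Consequently

$$\chi\,G\mathbf e=GW_1^T\Phi\,\mathbf z-G\Phi\,\mathbf u,$$

and

$$\chi s\|G\mathbf e\|\le\sigma_2\|Q_2\|+\|\mathbf u\|\|Q_1\|\le(\sigma_2^2+\|\mathbf u\|^2)^{1/2}N.$$

Squaring and adding $\chi^2s^2\|G\Phi\|^2\le\chi^2N^2$ proves the second claim. ∎

The mean discarded by the first layer therefore reaches the second layer. The estimate weakens as $R$ grows, and the next lemma limits that growth.

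**Lemma 3 (Imbalance and Growth).** *On $\mathcal S$, $\langle\nabla_\theta J_l(\mathbf x),Q\rangle=0$ for all $\mathbf x\perp\mathbf e,\mathbf c_{l-1}$. At regular points,*

$$|\langle\nabla_\theta R,Q\rangle|\le\frac{\|W\|}{s}\,\frac NR. \tag{4}$$

*Proof.* For such $\mathbf x$, both $\mathbf x$ and $W_{l-1}^T\mathbf x$ are fixed by $\Phi$. Hence

$$\langle\nabla_\theta J_l(\mathbf x),Q\rangle=2\,\mathbf x^T(W_l^TG_l-G_{l-1}W_{l-1}^T)\,\mathbf x=0.$$

Next, $\langle\nabla_\theta R,Q\rangle=\langle W_1,Q_1\rangle/R=\langle W,G\Phi\rangle/R$. The first inequality in (3) gives (4). ∎

#### 4) THE MAIN THEOREM

**Theorem 1 (Convergence Without Condition (1)).** *Let Assumptions 1–3 hold, with unbiased sampling. There are constants $\kappa,C>0$ with the following property. For every $\beta\ge2/\kappa$ and $\delta\in(0,1)$ there is $\gamma_0$ such that, for all $\gamma\ge\gamma_0$ and all $E$, FedZMG with $\eta_r=\beta/(E(r+\gamma))$ satisfies*

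$$\mathbb E\big[(F(W^{(T)})-F^*)\,1_{\mathcal A}\big]\le\frac{\max\{\gamma\,(F(W^{(0)})-F^*),\ C\beta^2\}}{T+\gamma}$$

*for all $T$, where $\mathcal A$ is an event of probability at least $1-\delta$.*

*Proof.* Let $\Delta=F(W)-F^*$ and $h_r=E\eta_r$. The values of $\Delta,N,R$ at $\theta^{(r)}$ are written $\Delta_r,N_r,R_r$. Define

$$b=\sqrt{\Delta_0}+1,\qquad M=\|W^*\|+b\sqrt{2/\mu},\qquad \Lambda=1+\frac{2b}{\chi s\sqrt\mu},$$

$$R_*=R_0+\frac{M\Lambda}s+1,\qquad D=R_*\Lambda+1,\qquad \kappa=\frac{2\mu\chi^2s^2}{R_*^2}.$$

Let $\tau$ be the first round at which $\|\theta^{(r)}-\theta^{(0)}\|>D$, or $R_r>R_*$, or $\theta^{(r)}$ is not regular. Below, $C$ and the implied constants do not depend on $E,\beta,\gamma$ or $r$.

*Step 1: one round.* On the ball of radius $D+1$ about $\theta^{(0)}$, the sample gradients with respect to $\theta$ are bounded and Lipschitz. For $r<\tau$ and large $\gamma$, all local iterates stay within $Ch_r\le1$ of $\theta^{(r)}$. Evaluating their gradients at $\theta^{(r)}$ instead gives

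$$\theta^{(r+1)}=\theta^{(r)}-h_r(Q+\zeta_r)+\mathcal O(h_r^2),$$

where $\|\zeta_r\|\le C$ and $\zeta_r$ has conditional mean zero. If the gradient of a function $\psi$ is bounded by $C$ and $\Gamma$-Lipschitz on the ball, it follows that

$$\psi(\theta^{(r+1)})-\psi(\theta^{(r)})=-h_r\langle\nabla\psi,Q+\zeta_r\rangle+\mathcal O\big((1+\Gamma)h_r^2\big). \tag{5}$$

*Step 2: accumulated errors.* Apply (5) to the coordinates of $\theta$, to $R$, and to the matrix entries of each form $J_l$ on $\mathcal X_l$. For all of these, $\Gamma\le C$.

Apply it also to $\psi_r=\sqrt{\Delta+h_r}$. Since $\|G\|^2\le2L\Delta$, one has $\|\nabla_\theta\Delta\|\le C\sqrt\Delta$ on the ball. Thus $\|\nabla\psi_r\|\le C$ and $\Gamma\le Ch_r^{-1/2}$. Moreover, $\psi_{r+1}\le\psi_r$ and $\langle\nabla_\theta\Delta,Q\rangle=N^2$.

After summation, the remainders total at most $C\sum_rh_r^{3/2}$. The noise sums, stopped at $\tau$, are martingales of variance at most $C\sum_rh_r^2$. Both series tend to zero as $\gamma\to\infty$. By Doob's maximal inequality and Lemma 3, the following hold for large $\gamma$ with probability at least $1-\delta$, simultaneously for all finite $T\le\tau$:

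$$\sqrt{\Delta_T}+\sum_{r<T}\frac{h_rN_r^2}{2\sqrt{\Delta_r+h_r}}\le b, \tag{6}$$

$$R_T\le R_0+1+\sum_{r<T}h_r\frac{\|W^{(r)}\|}{s}\frac{N_r}{R_r}, \tag{7}$$

$$\|\theta^{(T)}-\theta^{(0)}\|\le1+\sum_{r<T}h_rN_r, \tag{8}$$

$$J_l(\mathbf x)\ge\sigma_l^2\|\mathbf x\|^2\ \text{ at }\theta^{(T)}\text{, for all }\mathbf x\in\mathcal X_l\text{ and all layers of type (ii).} \tag{9}$$

*Step 3: no escape.* On this event, it is claimed that

$$\sum_{r<T}h_rN_r/R_r\le\Lambda. \tag{10}$$

Rounds with $\Delta_r\le h_r$ have $N_r/R_r\le C\sqrt{h_r}$, so they contribute at most $1$ for large $\gamma$. In every other round, Lemma 2 and $\|G\|^2\ge2\mu\Delta$ give

$$N_r\ge\chi s\sqrt\mu\,\sqrt{\Delta_r+h_r}\,/R_r .$$

By (6), these rounds contribute at most $2b/(\chi s\sqrt\mu)$. This proves (10).

Strong convexity and (6) give $\|W^{(r)}\|\le M$. Hence (7) and (10) give $R_T\le R_*$, while (8) and (10) give $\|\theta^{(T)}-\theta^{(0)}\|\le D$. By (9), $\theta^{(T)}$ is regular. If $\tau$ were finite, taking $T=\tau$ would contradict its definition. Therefore $\mathcal A=\{\tau=\infty\}$ has probability at least $1-\delta$.

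*Step 4: the rate.* For $r<\tau$, Lemma 2 gives $N_r^2\ge\kappa\Delta_r$. Let $x_r=\mathbb E[\Delta_r1_{\tau>r}]$. Equation (5) with $\psi=\Delta$ yields

$$x_{r+1}\le(1-\kappa h_r)\,x_r+Ch_r^2 .$$

Take $\gamma\ge\kappa\beta$, and let $V=\max\{\gamma\Delta_0,C\beta^2\}$ and $n=r+\gamma$. If $x_r\le V/n$, then $x_{r+1}\le V(n-1)/n^2\le V/(n+1)$. Induction completes the proof. ∎

#### 5) DISCUSSION

For fixed depth, every constant in the proof is polynomially bounded in $L$, $1/\mu$, $1/\chi$, $1/\sigma_l$, $\|\theta^{(0)}\|$, $\max_\xi\|\nabla\ell(0;\xi)\|$, the widths, $\beta$ and $1/\delta$.

For two layers, the condition $\chi>0$ cannot be removed. Since $W_2\mathbf e$ is frozen,

$$(W^{(r)}-W^{(0)})\,\mathbf e=(W_2^{(r)}-W_2^{(0)})\,\Phi\mathbf c_1. \tag{11}$$

If $\chi=0$, the excess loss therefore never falls below $\frac\mu2\|(W^{(0)}-W^*)\mathbf e\|^2$. This is always the case when $d_1=1$. Together with Lemma 1(a), it shows that for a scalar output, **two hidden units are necessary and sufficient** for convergence from almost every initialization.

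### C. CONVERGENCE ANALYSIS FOR LEAKY RELU NETWORKS

#### 1) NOTATION AND ASSUMPTIONS

Let $f(\mathbf x)=\sum_{j=1}^{d_1}a_j\phi(\mathbf w_j^T\mathbf x)$ with $0<\alpha\le1$, and let the loss be $\max(0,1-yf(\mathbf x))$ with $y=\pm1$. The hidden layer $W_1$, whose rows are the $\mathbf w_j$, is centered. The output vector $\mathbf a$ is not.

A sample with $yf(\mathbf x)<1$ is called a *violation*. It triggers the update

$$a_j'=a_j+q_j\,\mathbf w_j^T\mathbf x,\qquad \mathbf w_j'=\mathbf w_j+q_ja_j\Phi\mathbf x,\qquad q_j=\eta\,y\,\phi'(\mathbf w_j^T\mathbf x). \tag{12}$$

Other samples change nothing.

- **Assumption 4.** There are a unit vector $\mathbf v$ and $\rho>0$ such that $\|\mathbf x\|\le1$ and $y\,\mathbf v^T\mathbf x\ge\rho$ for all samples. After a small perturbation, $\mathbf e^T\mathbf v\ne0$ may be assumed.

Define the constant $\omega_j=\mathbf e^T\mathbf w_j/\mathbf e^T\mathbf v$ and the zero-mean vector $\mathbf u_j=\mathbf w_j-\omega_j\mathbf v$.

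- **Assumption 5.** At initialization, some unit $j$ has $\omega_j\ne0$ and $\operatorname{sign}(\omega_j)\,a_j\ge\|\mathbf u_j\|$.

For this unit, write $(a,\mathbf u)=\operatorname{sign}(\omega_j)(a_j,\mathbf u_j)$ and $g=\alpha\rho|\omega_j|$.

Assumption 5 is easy to meet. The distance from $\mathbf u_j$ to the line through $\mathbf v$ is at most $\|\mathbf w_j\|$ and at least $|\mathbf e^T\mathbf v|\,\|\mathbf u_j\|$. Suppose that all means are nonzero, that $\|\mathbf w_j\|\le|\mathbf e^T\mathbf v||a_j|$ for all $j$, and that the $a_j$ have independent uniform signs. Then the assumption holds with probability $1-2^{-d_1}$. When no $a_j$ is zero, the size condition is obtained by replacing $(\mathbf a,W_1)$ with $(\mathbf a/\epsilon,\epsilon W_1)$ for small $\epsilon$, which leaves the initial function unchanged.

#### 2) KEY LEMMA AND PROOF

**Lemma 4 (Progress of One Unit).** *Suppose that $a\ge\|\mathbf u\|$, $\eta\le1/4$ and $\eta a\le g/2$. After a violation, $a'\ge\|\mathbf u'\|$, and $P=\sqrt{a^2-\|\mathbf u\|^2}$ has increased by at least $\eta g/2$.*

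*Proof.* Let $\tilde a=a+q_j\mathbf u^T\mathbf x$, so that $\tilde a\ge(1-\eta)a\ge0$. By (12),

$$a'=\tilde a+q_j|\omega_j|\,\mathbf v^T\mathbf x\ge\tilde a+\eta g,\qquad \mathbf u'=\mathbf u+q_ja\,\Phi\mathbf x .$$

Since $\Phi\mathbf u=\mathbf u$, the terms of first order in $q_j$ cancel in $\tilde a^2-\|\mathbf u'\|^2$. This difference is therefore at least $P^2-\eta^2a^2$, and

$$a'^2-\|\mathbf u'\|^2\ge P^2+\eta a\big(2(1-\eta)g-\eta a\big)+\eta^2g^2\ge P^2+\eta ag+\eta^2g^2 .$$

Because $a\ge P$, the right side is at least $(P+\eta g/2)^2$. ∎

#### 3) THE MISTAKE BOUND

Define

$$t_*=\frac{12}{g^2}+\frac{2\|\mathbf a^{(0)}\|}g,\qquad A=\sqrt{\|\mathbf a^{(0)}\|^2+3t_*},\qquad B=\|W_1^{(0)}\|+At_* .$$

**Theorem 2 (Finite Convergence).** *Let Assumptions 4 and 5 hold, and let $\eta\le\min\{1/4,\ g/(2A),\ 1/B^2\}$ be constant. Let $m_{k,r}$ count the violations of client $k$ in round $r$. For arbitrary cohorts, aggregation weights, sample orders and numbers of local steps,*

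$$\sum_{r\ge0}\sum_kp_{k,r}\,m_{k,r}\le t_*/\eta .$$

*If the weights of participating clients are bounded away from zero and every sample is processed infinitely often, the model stops changing after finitely many rounds and has zero loss on every client.*

*Proof.* Attach a clock $t\ge0$ to each model. It starts at zero, advances by $\eta$ at every violation, and is averaged with the model. Let $\mathcal C$ be the set of pairs $(\theta,t)$ with $\theta\in\mathcal S$ and

$$a\ge\sqrt{\|\mathbf u\|^2+g^2t^2/4},\qquad \|\mathbf a\|^2\le\|\mathbf a^{(0)}\|^2+3t,\qquad \|W_1\|\le\|W_1^{(0)}\|+At. \tag{13}$$

This set contains $(\theta^{(0)},0)$. The first two conditions imply $g^2t^2/4\le\|\mathbf a^{(0)}\|^2+3t$. On $\mathcal C$ it follows that $t\le t_*$, $\|\mathbf a\|\le A$ and $\|W_1\|\le B$.

A violation maps $\mathcal C$ into itself. Lemma 4 preserves the first condition. The other two are preserved because

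$$\|\mathbf a'\|^2=\|\mathbf a\|^2+2\eta\,yf(\mathbf x)+\eta^2\|\phi(W_1\mathbf x)\|^2\le\|\mathbf a\|^2+3\eta,\qquad \|W_1'-W_1\|\le\eta A .$$

Each condition in (13) is convex in $(\theta,t)$, so aggregation also preserves $\mathcal C$. The server clock, which equals $\eta\sum_{r<T}\sum_kp_{k,r}m_{k,r}$, thus never exceeds $t_*$.

Under the additional hypotheses, only finitely many violations occur. Afterwards the model is constant, and every sample is processed again without a violation. ∎

## V. DISCUSSION

### A. ANALYZING THE RESULTS

Proposition 1 alone does not imply convergence. Consider $\mathbf w=a\,\mathbf w_1$, where $\mathbf w_1$ is centered and the scalar $a$ is free, and let $F=\frac12\|\mathbf w-\mathbf w^*\|^2$. Start the centered gradient flow with $F(\mathbf w_0)<F(0)$ and with $\mathbf e^T\mathbf w_0$ opposite in sign to $\mathbf e^T\mathbf w^*$. The loss decreases, so $a$ never vanishes and $\mathbf e^T\mathbf w$ keeps the wrong sign. By Proposition 1(a), the only stationary points with $a\neq0$ have $\mathbf w=\mathbf w^*$, so the parameters are unbounded. Theorems 1 and 2 exclude this escape without assuming bounded iterates.

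The frozen means are usually treated as negligible [3], but here they carry the missing signal. By (11), a two-layer linear network can reach the optimum only by moving $W_2$ a distance of at least $\|(W^*-W^{(0)})\mathbf e\|/\chi$. Nearly equal initial means are therefore costly.

This matters for the decoupled weight decay used in the experiments of [1]. With coefficient $\lambda>0$, it multiplies every $\mathbf c_l$ by $(1-\lambda\eta_r)^E$ per round. If $\lambda\eta_r\le1$ and $\sum\eta_r=\infty$, every finite limit point has $W_1\mathbf 1=0$ and cannot distinguish $\mathbf x$ from $\mathbf x+\mathbf 1$. Decaying only $W_l\Phi$, as proposed in [3], preserves the means.

### B. LIMITATIONS AND FUTURE WORK

Theorem 1 centers all layers but treats linear networks. Outside cases (a)–(c) of Lemma 1, it is shown to cover only an open set of initializations. Proposition 1 and Theorem 2 leave the output layer uncentered, and Theorem 2 requires linear separability. Global convergence for deep ReLU networks is not proved. The constants have not been optimized, no speed advantage over FedAvg is claimed, and no experiments are reported. Extending Theorem 2 to a centered output layer remains open.

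## VI. CONCLUSION

The initialization condition of FedZMG is necessary for a single layer but not for layered models. In ReLU networks, centering the hidden layers locally fixes only the scale of each unit. In linear networks and in leaky ReLU networks on separable data, a hidden layer lets FedZMG reach an unconstrained optimum with no additional communication or optimizer state.
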